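# A short proof of the characterization of copulas based on products of bivariate copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multivariate copulas can be built by multiplying transformed bivariate copulas along the edges of a graph. Mazo, Girard and Forbes showed that, when each variable lies on some edge and is transformed in the same way on all its edges, this construction yields a single copula, called the PBC copula. Their proof relies on a theorem of Liebscher. We give a short self-contained proof in which existence and uniqueness come from one identity, obtained by grouping a family of inequalities first by factor and then by variable. No transformation is inverted and no random vector with the target distribution is constructed. The transformations may be arbitrary maps of the unit interval into itself. The same lines prove Liebscher's theorem, with a converse, for all nondecreasing transformations.

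## 1 Introduction

Building a joint distribution from low-dimensional pieces is a recurrent task in multivariate modelling. Copulas reduce it to the case of uniform margins, see [7] for a general account. A product of copulas usually has the wrong margins, so the arguments of the factors must be transformed.

Khoudraji [4] did this for two factors and power transformations. Liebscher [5] allowed any number of factors and more general transformations, and Arbel, Crispino and Girard [1] gave an iterative form of his construction. Products of distribution functions indexed by a graph were studied independently by Huang and Frey [3]. Silva [8] used products of copulas in which the exponent of a variable is the reciprocal of the number of factors containing it.

Mazo, Girard and Forbes [6] attach a bivariate copula to each edge of a graph. Their main result, Theorem 2 of [6], states that only one copula arises when the transformation of a variable does not depend on the edge. They call it the Product of Bivariate Copulas (PBC) model. Uniqueness is a short computation, while the copula property is quoted from [5].

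The contribution of this note is a short proof of the whole statement, including the quoted part. As is implicit in [6], the graph must have no isolated vertex. The proof uses independence and the expansion of a product of differences. It also shows that the assumptions made on the transformations in [6], namely monotonicity, a limit at zero and a product constraint, can be removed from that theorem. The ingredients are classical: independent draws from the factors come from [5], and averaging over latent variables appears in [2, 9, 10].

The note is organized as follows. Section 2 treats general products of transformed copulas. Section 3 states the characterization of the PBC model. Section 4 compares the argument with earlier ones. The proofs are given in full in the Appendix.

## 2 Products of transformed copulas

Let $d\ge2$. A copula is the distribution function on $[0,1]^d$ of a random vector with standard uniform margins. Equivalently [7, Section 2.10], it is a function $C:[0,1]^d\to[0,1]$ such that

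- **(C1)** $C(u)=0$ whenever some $u_i=0$;
- **(C2)** $C(u)=u_i$ whenever $u_j=1$ for all $j\ne i$;
- **(C3)** every box $\prod_i[a_i,b_i]\subset[0,1]^d$ has nonnegative $C$-volume.

Here the $C$-volume is the sum of the values of $C$ at the $2^d$ vertices of the box, with sign $(-1)^m$ when $m$ coordinates are chosen among the $a_i$. The equivalence of these two definitions is the only fact about copulas that we use.

Let $S$ be a finite set. For $s\in S$, let $C_s$ be a $d$-dimensional copula and let $g_{s1},\dots,g_{sd}$ be maps from $[0,1]$ into itself. Put

$$\overline C(u)=\prod_{s\in S}C_s\big(g_{s1}(u_1),\dots,g_{sd}(u_d)\big),\qquad u\in[0,1]^d, \tag{1}$$

and consider the condition

$$\prod_{s\in S}g_{si}(t)=t,\qquad t\in[0,1],\quad i=1,\dots,d. \tag{2}$$

**Theorem 1.**

*(a) If $\overline C$ is a copula, then (2) holds.*

*(b) If (2) holds and every $g_{si}$ is nondecreasing, then $\overline C$ is a copula.*

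Part (b) is Liebscher's theorem. In the form quoted in [6, Theorem 1], each $g_{si}$ is strictly increasing or identically one, and a limit condition is imposed at zero. Neither restriction is needed here.

The idea of the proof is the following. Let $X^s=(X^s_1,\dots,X^s_d)$, $s\in S$, be independent random vectors with distribution functions $C_s$. Arrange the inequalities $X_i^s\le g_{si}(u_i)$ in a table, with one row for each factor $s$ and one column for each variable $i$. Reading the table by rows shows that $\overline C(u)$ is the probability that all the inequalities hold. Reading it by columns separates the variables, since column $i$ is the event $A_i(u_i)$, where

$$A_i(t)=\big\{X_i^s\le g_{si}(t)\ \text{ for all } s\in S\big\}. \tag{3}$$

Once the variables are separated, (C1)–(C3) can be read off.

## 3 The PBC class

Now let $S$ be the edge set of a graph on $\{1,\dots,d\}$. Write $\{ij\}$, with $i<j$, for an edge. Let $N(i)$ be the set of edges containing $i$, and let $n_i=|N(i)|$. For $s=\{ij\}$, denote by $C_{ij}$ the bivariate margin of $C_s$ in the coordinates $i$ and $j$, obtained by setting the other arguments equal to one.

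**Theorem 2.** *Suppose that $n_i\ge1$ for every $i$. Let $g_1,\dots,g_d$ be arbitrary maps from $[0,1]$ into itself, and suppose that in (1):*

*(i) $g_{si}\equiv1$ for $s\notin N(i)$;*

*(ii) $g_{si}=g_i$ for $s\in N(i)$.*

*Then $\overline C$ is a copula if and only if $g_i(t)=t^{1/n_i}$ for all $i$ and all $t\in[0,1]$. In that case it is the PBC copula*

$$\overline C(u)=\prod_{\{ij\}\in S}C_{ij}\big(u_i^{1/n_i},u_j^{1/n_j}\big). \tag{4}$$

This contains Theorem 2 of [6]. The graph need not be connected or acyclic. The condition $n_i\ge1$ cannot be dropped: if $n_i=0$, then $\overline C$ does not depend on $u_i$ and is not a copula.

Any bivariate copulas may be used in (4), because $C_{ij}$ is a margin of the $d$-dimensional copula $C_{ij}(u_i,u_j)\prod_{k\ne i,j}u_k$.

## 4 Comparison with earlier proofs

**Maxima.** The representation behind Liebscher's theorem, recalled in [6, Section 2], exhibits a vector with distribution function (1). Its coordinates are maxima of the variables $g_{si}^{-1}(X_i^s)$. To justify it, one has to:

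1. set aside the constant transformations;
2. define the inverses of the others, also below $g_{si}(0)$;
3. use their regularity to turn $g_{si}^{-1}(x)\le t$ into $x\le g_{si}(t)$.

The proof below starts from the last inequality, so these three steps disappear, and the maxima with them. Uniqueness comes from the same identity as existence.

**Products of distribution functions.** The shortest earlier argument known to us for (4) observes that each factor is a distribution function, invokes the closure of distribution functions under products [3, 9], and computes the margins. The closure property is itself usually proved by taking maxima. Our proof needs no such property, and the transformed factors are never required to be distribution functions.

If one only wants to know that (4) is a copula, the saving over this argument is modest, since powers are easy to invert. The two arguments are closely related: in the PBC model,

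$$A_i(t)=\Big\{\max_{s\in N(i)}(X_i^s)^{n_i}\le t\Big\}\quad\text{almost surely},$$

which recovers the sampling scheme of [6, Section 5.1]. The saving is larger for Theorem 1, where the same few lines cover all nondecreasing transformations.

**Mixtures.** Silva [9, Section 4] notes that a product of factors, each conditionally independent given a latent variable, is again conditionally independent given all the latent variables. The composite copulas of Xie et al. [10] and the compound copulas of Hofert and Pang [2] are general mixture constructions that include Liebscher copulas. Our volume computation (6) is an elementary instance of the formula in [2, Theorem 2.5(1)], and we do not claim that step as new. Taking the indicators of the events (3) as the random functions reduces it to the expansion of a product. No conditional distribution and no result on mixtures is then needed.

## A Appendix

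### Proof of Theorem 1

Let $A_i(t)$ be as in (3). The vectors $X^s$ are independent, with distribution functions $C_s$ and uniform margins. Hence

$$P\big(A_i(t)\big)=\prod_{s\in S}g_{si}(t),\qquad P\Big(\bigcap_{i=1}^dA_i(u_i)\Big)=\prod_{s\in S}P\big(X_i^s\le g_{si}(u_i)\text{ for all }i\big)=\overline C(u). \tag{5}$$

(a) Since $\overline C(1,\dots,1)=1$, every $A_j(1)$ has probability one. Setting $u_i=t$ and $u_j=1$ for $j\ne i$ in (5) gives $P(A_i(t))=t$, which is (2).

(b) By (2) and (5), $A_i(0)$ has probability zero and $A_i(1)$ has probability one, and $P(A_i(t))=t$. Thus (5) gives (C1) and (C2). Moreover $\overline C(u)=E\prod_i\mathbf 1_{A_i(u_i)}$, so expanding the product below shows that the $\overline C$-volume of $\prod_i[a_i,b_i]$ equals

$$E\prod_{i=1}^d\big(\mathbf 1_{A_i(b_i)}-\mathbf 1_{A_i(a_i)}\big). \tag{6}$$

The $g_{si}$ are nondecreasing, so $A_i(a_i)\subset A_i(b_i)$ and every factor is nonnegative. This is (C3). ∎

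### Proof of Theorem 2

Under (i) and (ii), condition (2) reads $g_i(t)^{n_i}=t$, that is, $g_i(t)=t^{1/n_i}$. It is necessary by Theorem 1(a). It is sufficient by Theorem 1(b), because these powers and the constant one are nondecreasing. Substituting them in (1) gives (4). ∎
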